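\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\one}{\mathbf{1}}

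\title{Efficient Volatility Estimation for All Non-Oscillating Parametric Jump Models of Index Less Than Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an It\^o semimartingale has jumps of unbounded variation, its integrated volatility cannot in general be estimated at the rate $\sqrt n$. The efficient estimators in the literature assume that the small jumps resemble those of one or several stable processes, and they use the resulting power laws to remove a bias. We show that power laws are not needed. We construct a single estimator that is rate- and variance-efficient for every L\'evy density of Blumenthal-Getoor index less than $2$ that is given near the origin by a finite formula in the arithmetic operations, $\exp$ and $\log$. Neither the formula nor its constants have to be known. More generally, efficient estimation is possible for any countable collection of parametric models definable in an o-minimal structure, with no smoothness, identifiability or symmetry condition. Stochastic volatility, stochastic jump intensity and unspecified jumps of bounded variation are allowed. For formulas containing one sine, or of index equal to $2$, we give one-parameter jump models in which every estimator misses the rate $\sqrt n$ at almost every parameter value.
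\end{abstract}

\section{Introduction}

Separating the continuous variation of a process from its jumps is a basic problem of high-frequency statistics. Given observations $X_0,X_h,\dots,X_{1}$, with $h=1/n$, of an It\^o semimartingale
\[
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,
\]
where $W$ is a Wiener process and $J$ is a pure-jump process, one wants to recover the integrated volatility $IV=\int_0^1\sigma_s^2\,ds$. If $J=0$, the sum of the squared increments $\Delta_i^nX=X_{ih}-X_{(i-1)h}$ converges to $IV$ at the rate $\sqrt n$, with asymptotic variance $2\int_0^1\sigma_s^4\,ds$. An estimator with the same rate and variance in the presence of jumps is called efficient.

For jumps of Blumenthal-Getoor index $Y<1$, the truncated realized quadratic variation (TRQV) of Mancini \cite{Mancini}, $\sum_i(\Delta_i^nX)^2\one_{\{|\Delta_i^nX|\le\eps\}}$, is efficient for a suitable threshold $\eps=\eps_n$ \cite{Jacod08}. For $Y>1$, what can be achieved depends on what is known about the jumps. Consider L\'evy processes. If the L\'evy measure is known, the rate $\sqrt n$ remains available \cite{AJ07,AJ08}. If only its activity is bounded, Jacod and Rei\ss\ \cite{JR} proved that the minimax rate is $(n\log n)^{(2-Y)/2}$. Liu \cite{Liu} recently showed that even the logarithmic gain is lost over the corresponding class of semimartingales.

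Between these extremes, efficient estimators have been found for stable-like jumps. Jacod and Todorov \cite{JT14,JT16} debias an estimator based on empirical characteristic functions. They allow several stable components and obtain the optimal rate, together with the optimal variance if $Y<3/2$ or the small jumps are symmetric. Amorino and Gloter \cite{AG} cancel the leading bias of a smoothed TRQV for known $Y<4/3$. Mies \cite{Mies} obtains efficiency by the method of moments for L\'evy processes with a known number of stable components, under an identifiability condition. Boniece, Figueroa-L\'opez and Han \cite{BFH22,BFH24} prove efficiency for asymmetric stable-like jumps with $Y<8/5$. They apply twice to the TRQV the transformation
\begin{equation}\label{eq:aitken}
C(\eps)\longmapsto C(\eps)-\frac{(C(\zeta\eps)-C(\eps))^2}{C(\zeta^2\eps)-2C(\zeta\eps)+C(\eps)},\qquad\zeta>1,
\end{equation}
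and conjecture that more steps would reach larger indices.

In all these works the bias is a finite sum of powers of a tuning parameter, up to a negligible error. This property is fragile. The map \eqref{eq:aitken} removes a bias $\eps^{2-Y}$ exactly, but it reduces a bias $\eps^{2-Y}\sqrt{\log(1/\eps)}$ only by a factor of order $\log^2(1/\eps)$, whereas a power of $n$ must be gained. One may therefore ask what makes efficient estimation possible. Is it the self-similarity of stable laws, or only the fact that they have finitely many parameters? In the second case, must the statistician know which parametric model is the right one?

In this paper we answer both questions. Finitely many parameters suffice provided that the model does not oscillate, and the model need not be known. In particular (Corollary \ref{cor:universal}), \emph{one estimator is efficient for every L\'evy density of index less than $2$ that can be written near the origin with real constants, arithmetic operations, $\exp$ and $\log$.} For instance, it is efficient for the densities
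\[
\frac{C_\pm(\log 1/|x|)^{\beta}}{|x|^{1+\alpha}},\qquad
\frac{C_\pm e^{\beta\sqrt{\log 1/|x|}}}{|x|^{1+\alpha}},\qquad
\frac{C_\pm}{|x|^{1+\alpha+\beta/\log\log(1/|x|)}},\qquad \alpha<2,
\]
and for all finite sums of them, without being told which one generated the data. The general result is Theorem \ref{thm:main}. There, ``does not oscillate'' means definable in an o-minimal structure, and the jump characteristics may be stochastic. At almost every parameter value, the efficiency is stable under perturbations of the parameter (Proposition \ref{prop:regular}). Finite dimension alone is not enough: by Theorem \ref{thm:negative}, a single sine in the formula can rule out the rate $\sqrt n$, for any index in $(1,2)$.

Let us explain why the result holds. The data determine the intensity of the jumps of size $x\ge\eps$, where $\eps$ is slightly larger than $\sqrt h$, up to a counting error of about $x^{-Y/2}$. The bias of the TRQV depends on the intensity at sizes $x<\eps$, so we have to extrapolate. If the error of the extrapolation grows no faster than $(\eps/x)^p$ for some $p<2$, then the bias is recovered to about $\eps^{2-Y/2}\ll\sqrt h$. In a \emph{linear} space of non-oscillating functions, such a growth bound follows by eliminating one function at a time, much as in \eqref{eq:aitken}. The main work is to pass to nonlinear models, whose parameters may be unidentifiable or singular. We show that, up to jumps of bounded variation, any definable model is covered by countably many compact pieces on which the parameter is determined to a power of $\eps$. On such a piece, a Taylor expansion of high order reduces the problem to the linear case. The estimator extrapolates with the first piece that fits the data.

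Several ingredients are borrowed. Smooth truncation is used in \cite{AG,Bull}, and the cancellation of discretization errors across sampling frequencies is due to Bull \cite{Bull}; we separate the frequencies widely so as to keep the optimal variance. The elimination step is that of the E-algorithm of numerical analysis \cite{Brezinski}. Choosing the first model that fits is Gold's identification by enumeration \cite{Gold}. Our bounds on lengths of curves and on generic derivatives follow patterns familiar in o-minimal geometry \cite{Kurdyka,PW}.

Section \ref{sec:setting} gives the assumptions and the facts on o-minimality that we use. Section \ref{sec:main} constructs the estimator and states the results. Section \ref{sec:examples} discusses examples and limitations. Three appendices contain the proofs.

\section{Setting and background}\label{sec:setting}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\bP)$, let
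\begin{equation}\label{eq:model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\tau(z)\big(\mu(ds,dz)-F_s(dz)ds\big)+\int_0^t\!\!\int(z-\tau(z))\,\mu(ds,dz).
\end{equation}
Here $\mu$ is the jump measure of $X$, its compensator is $F_t(dz)dt$, the coefficients are predictable, and $\tau(z)=(-1)\vee(z\wedge1)$. For $x>0$, put
\[
T_t^\pm(x)=F_t(\{z:\pm z>x\}),\qquad \bar F=\int_0^1F_t\,dt,\qquad \bar T(x)=\bar F(\{z:|z|>x\}).
\]
We fix rational numbers $Y\in(1,2)$ and $r\in[Y/2,1)$. They serve only as upper bounds, and they may be arbitrarily close to $2$ and $1$. The letters $K$ and $c$ denote positive constants that may change from line to line.

\begin{assumption}\label{as:reg}
We have $T_t^\pm(x)=S_t^\pm(x)\one_{\{x\le1\}}+R_t^\pm(x)$, with $S^\pm$ and $R^\pm$ predictable, and:
\begin{itemize}
\item[(i)] $|b_t|+\sigma_t^2\le K$, \ $|S^\pm_t(x)|\le Kx^{-Y}$, \ and \ $|R_t^\pm(x)|\le K(x\wedge1)^{-r}$;
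\item[(ii)] for all $s,t$ there is a random variable $\Gamma_{s,t}$ with $\bE\,\Gamma_{s,t}^2\le K|t-s|$ such that
\[
|\sigma_t^2-\sigma_s^2|\le\Gamma_{s,t},\qquad |S_t^\pm(x)-S_s^\pm(x)|\le\Gamma_{s,t}\,x^{-Y},\quad 0<x\le1.
\]
\end{itemize}
\end{assumption}

Condition (ii) asks for the time regularity of an It\^o semimartingale. It permits leverage and common jumps of price and volatility. The term $R^\pm$ accounts for nuisance jumps of bounded variation. We move their compensator into the drift and write
\[
\wt b_t=b_t-\int_0^1(R_t^+-R_t^-)(z)\,dz,\qquad X^c_t=\int_0^t\wt b_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad RV(\Delta)=\sum_{i=1}^{\lfloor1/\Delta\rfloor}\big(X^c_{i\Delta}-X^c_{(i-1)\Delta}\big)^2.
\]
It\^o's formula gives $\bE|RV(\Delta)-IV|\le K\sqrt\Delta$. By \cite[Theorem 5.4.2]{JP}, we have the stable convergence in law
\begin{equation}\label{eq:RVclt}
\sqrt n\,\big(RV(h)-IV\big)\overset{st}{\longrightarrow}\mathcal N\Big(0,\,2\int_0^1\sigma_s^4\,ds\Big).
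\end{equation}

Next we make precise the absence of oscillation. A \emph{structure} consists of a Boolean algebra of subsets of $\bR^d$ for each $d$, such that the whole collection contains the semialgebraic sets and is closed under products and coordinate projections. Its sets, and the functions whose graphs belong to it, are called \emph{definable}. The structure is \emph{o-minimal} if every definable subset of $\bR$ is a finite union of points and intervals. By Wilkie's theorem \cite{Wilkie}, the smallest structure in which $\exp$ is definable is o-minimal.

We fix an o-minimal structure. Any set described from definable sets by finitely many logical connectives and quantifiers over $\bR$ is definable. For example, if $g$ is definable and $a$ is rational, then $\{\theta:g(\theta,x)=O(x^{-a})\text{ as }x\to0\}$ is definable. We use the following standard facts \cite{vdD,vdDM}, in which $N\geq 1$ is any integer.
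\begin{itemize}
\item[(O1)] A definable function on $(0,x_0)$ is monotone and $C^N$ near $0$. In particular, it has constant sign near $0$ and a limit in $[-\infty,\infty]$ at $0$.
\item[(O2)] A definable subset of $\bR^d$ with empty interior is Lebesgue-null. It is a finite union of definable sets, each in definable bijection with a subset of $\bR^{d-1}$. A definable function on an open set is $C^N$ outside a relatively closed definable set with empty interior.
\item[(O3)] The fibers of a definable set have a bounded number of connected components.
\item[(O4)] From the nonempty fibers of a definable set, one can select points by a definable function.
\end{itemize}

A \emph{definable family} is a definable function $u:\Theta\times(0,1]\to\bR$, where $\Theta\subset\bR^d$. Its \emph{members} are the functions $u(\theta,\cdot)$. A \emph{library} is a countable collection of definable families. The main example is the \emph{exp-log library}. It consists of all expressions built from $x$ and finitely many real parameters by $+,-,\times,/,\exp$ and $\log$, with the value $0$ wherever the expression is undefined. We fix a library and assume the following.

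\begin{assumption}\label{as:tame}
For almost every $\omega$, there are a member $u$ of the library and a number $x_*\in(0,1]$ such that $u$ is continuous on $(0,x_*]$ and
\begin{equation}\label{eq:tame}
\bar T(x)=\int_x^{x_*}u(z)\,\frac{dz}z+O(x^{-r}),\qquad x\to0.
\end{equation}
\end{assumption}

For a L\'evy density $\nu(x)$, one can take $u(x)=x(\nu(x)+\nu(-x))$. In general, the family, the parameter and the constant in the remainder are unknown and may be random. The choice $u=0$ covers jumps of index less than $r$.

\section{Main results}\label{sec:main}

The construction uses the constants
\begin{equation}\label{eq:tuning}
\delta=\frac{1-r}9,\qquad M=\Big\lceil\frac2\delta\Big\rceil,\qquad \eps_n=h^{\frac1{2+4\delta}},\qquad \ua=r+4\delta,\qquad\oa=r+5\delta,\qquad p=1+\frac Y2.
\end{equation}
Note that $Y<p<2$ and
\begin{equation}\label{eq:small}
\eps_n^{2-\oa}=\eps_n^{1+4\delta}=o(n^{-1/2}).
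\end{equation}

We first estimate integrals $\bar F(g)=\int g\,d\bar F$ without using any model for the jumps. For large $n$, let $m_0=1$ and $m_j=j\lceil\log n\rceil$ for $1\le j<M$, and set $w_j=\prod_{i\ne j}m_i/(m_i-m_j)$. These are the weights of Lagrange extrapolation to $0$. Hence
\begin{equation}\label{eq:weights}
\sum_{j=0}^{M-1}w_jm_j^k=\one_{\{k=0\}}\quad(0\le k<M),\qquad |w_j|\le \frac K{\log n}\quad(j\ge1).
\end{equation}
Define
\[
V(g,\Delta)=\sum_{i=1}^{\lfloor1/\Delta\rfloor}g\big(X_{i\Delta}-X_{(i-1)\Delta}\big),\qquad\wh N_n(g)=\sum_{j=0}^{M-1}w_jV(g,m_jh),\qquad \wt{RV}_n=\sum_{j=0}^{M-1}w_jRV(m_jh).
\]
We measure a smooth function at the scale $\ell$ by
\[
\|g\|_{\ell,m}=\max_{0\le k\le m}\ell^k\big(\|g^{(k)}\|_\infty+\|g^{(k+1)}\|_{L^1}\big).
\]

\begin{proposition}\label{prop:stat}
Suppose that Assumption \ref{as:reg} holds. Let $\eps_n^{1+\delta}/2\le\ell\le1$, and let $g\in C^\infty(\bR)$ satisfy $g(z)=\kappa z^2$ for $|z|\le\ell$, where $\kappa\in\bR$. Then, with $K$ independent of $n$, $\ell$ and $g$,
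\[
\bE\big|\wh N_n(g)-\kappa\wt{RV}_n-\bar F(g)\big|\le K\ell^{-r}\|g\|_{\ell,2M+2},\qquad \bE\big|\wt{RV}_n-RV(h)\big|\le\frac K{\sqrt{n\log n}}.
\]
\end{proposition}

We use this result in two ways. Let $\varphi:\bR\to[0,1]$ be smooth and even, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. With $f_\eps(z)=z^2\varphi(z/\eps)$, the statistic $\wh N_n(f_{\eps_n})$ is a version of the TRQV whose only relevant bias is $\bar F(f_{\eps_n})$. Next, let $\psi$ be smooth and supported in $(-1,1)$, with $\int y^k\psi(y)\,dy=\one_{\{k=0\}}$ for $0\le k<M$. We estimate the function $u$ of \eqref{eq:tame} on $[\eps_n,1]$ by
\begin{equation}\label{eq:uhat}
\wh u_n(x)=\wh N_n(g_x),\qquad g_x(z)=\frac x{\ell_x}\,\psi\Big(\frac{|z|-x}{\ell_x}\Big),\qquad\ell_x=\frac{x^{1+\delta}}2.
\end{equation}
It remains to extrapolate from $[\eps_n,1]$ to $(0,\eps_n]$. The next definition singles out the families in which this can be done.

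\begin{definition}\label{def:patch}
Let $a\in(0,1)$ be rational. A \emph{patch of level $a$} is a continuous definable function $u:Q\times(0,x_0]\to\bR$, with $Q$ compact, $x_0\le1$ and $|u(\theta,x)|\le Kx^{-Y}$, that has the following property. For each $\theta\in Q$ and $A>0$, there are $K',\eps_0>0$ such that, for all $\eps\le\eps_0$ and $\theta'\in Q$, the bound
\begin{equation}\label{eq:close}
|u(\theta',x)-u(\theta,x)|\le Ax^{-a}\quad\text{for all }x\in[\eps,x_0]
\end{equation}
implies
\[
|u(\theta',x)-u(\theta,x)|\le K'\eps^{-a}(\eps/x)^p\quad\text{for all }x\in(0,\eps].
\]
\end{definition}

Compactness and continuity do not imply this property. For example, let $u(\theta,x)=x^{-Y}e^{-x/\theta}$ for $\theta\in(0,1]$ and $u(0,x)=0$. The member with $\theta'=\eps/\log^2\eps$ is negligible on $[\eps,1]$, but it is of order $x^{-Y}$ on $(0,\theta']$. The following deterministic theorem shows that such behavior can always be removed by cutting the family into pieces.

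\begin{theorem}\label{thm:cover}
Let $u$ be a definable family, and let $0<a<\oa<1$ be rational. There are countably many patches, with levels in $[a,\oa)$, such that the following holds. Every member of $u$ that is $O(x^{-Y})$ as $x\to0$ differs by $O(x^{-\wt a})$ from a member of one of these patches, where $\wt a$ is the level of that patch.
\end{theorem}

We can now define the estimator. Apply Theorem \ref{thm:cover} with $a=\ua$ to every family in the library. List the resulting patches as $u_k:Q_k\times(0,x_k]\to\bR$, $k\geq1$, with levels $a_k$, in such a way that each patch occurs infinitely often. Say that $\theta\in Q_k$ \emph{fits} if $\eps_n\le x_k$ and
\begin{equation}\label{eq:fit}
|\wh u_n(x)-u_k(\theta,x)|\le k\,x^{-a_k}\quad\text{for all }x\in[\eps_n,x_k].
\end{equation}
Let $\wh k$ be the least $k$ for which some $\theta\in Q_k$ fits. Let $\wh\theta$ be the lexicographically smallest such $\theta$, and put $\wt u_n=u_{\wh k}(\wh\theta,\cdot)$. If nothing fits, put $\wt u_n=0$. These choices are measurable because $Q_k$ is compact and $u_k$ is continuous. The estimator is
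\begin{equation}\label{eq:estimator}
\wh C_n=\wh N_n(f_{\eps_n})-\int_0^{\eps_n}f_{\eps_n}(z)\,\wt u_n(z)\,\frac{dz}z.
\end{equation}
Its construction uses only the library and the bounds $Y$ and $r$. Our main result is that $\wh C_n$ is asymptotically equivalent to the realized variance of the unobserved continuous part.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reg} and \ref{as:tame},
\begin{equation}\label{eq:oracle}
\sqrt n\,\big(\wh C_n-RV(h)\big)\overset{\bP}{\longrightarrow}0.
\end{equation}
Consequently,
\begin{equation}\label{eq:clt}
\sqrt n\,\big(\wh C_n-IV\big)\overset{st}{\longrightarrow}\mathcal N\Big(0,\,2\int_0^1\sigma_s^4\,ds\Big).
\end{equation}
\end{theorem}

For L\'evy jumps, the bounds $Y$ and $r$ can be chosen from the data.

\begin{corollary}\label{cor:universal}
There is one sequence of estimators that satisfies \eqref{eq:clt} for every process \eqref{eq:model} with the following properties:
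\begin{itemize}
\item[(i)] $b$ and $\sigma$ are bounded, and $\bE(\sigma_t^2-\sigma_s^2)^2=O(|t-s|)$;
\item[(ii)] $F_t=F$ is a L\'evy measure of Blumenthal-Getoor index less than $2$, which near the origin has a density given on each side by an exp-log expression.
\end{itemize}
\end{corollary}

Theorem \ref{thm:main} concerns a fixed process, so it does not conflict with the minimax bound of \cite{JR}. The next result shows that, at almost every parameter value, its conclusion survives arbitrary vanishing perturbations of the parameter.

\begin{proposition}\label{prop:regular}
Let $u$ be a definable family with $\Theta\subset\bR^d$ open. Suppose that each $u(\theta,\cdot)$ agrees near $0$ with a member of the library and satisfies $\sup_xx^Y|u(\theta,x)|<\infty$. Then Lebesgue-almost every $\theta\in\Theta$ has the following property. If $\theta_n\to\theta$, and if the processes $X^n$ satisfy Assumption \ref{as:reg} and
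\[
\Big|\bar T^n(x)-\int_x^1u(\theta_n,z)\,\frac{dz}z\Big|\le Kx^{-r},\qquad0<x\le1,
\]
with a common constant $K$, then \eqref{eq:oracle} holds with both terms computed from $X^n$.
\end{proposition}

Finally, neither the absence of oscillation nor the restriction on the index can be dropped.

\begin{theorem}\label{thm:negative}
Let $X=\sigma W+J$, where $J$ is an independent symmetric pure-jump L\'evy process with L\'evy density $\nu_\theta$ supported in $|x|<e^{-3}$, and $(\sigma^2,\theta)\in[1,2]\times[0,1]$. Write $t=\log(1/|x|)$, and let $\wh\sigma_n^2$ be any sequence of estimators.
\begin{itemize}
\item[(a)] Let $\alpha\in(1,2)$ and
\[
\nu_\theta(x)=|x|^{-1-\alpha}\big(1+\theta q(t)\big),\qquad q(t)=t^{-1}\exp\big(-t^2\sin^2(\log\log t)\big).
\]
Put $\gamma_\alpha=\frac{3(2-\alpha)}{2(4-\alpha)}$, which is less than $1/2$. For each $\gamma>\gamma_\alpha$ and almost every $(\sigma^2,\theta)$, the sequence $n^\gamma(\wh\sigma_n^2-\sigma^2)$ is not tight.
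\item[(b)] Let $\nu_\theta(x)=(1+\theta)|x|^{-3}t^{-3/2}$. For almost every $(\sigma^2,\theta)$, the sequence $\sqrt n(\wh\sigma_n^2-\sigma^2)$ is not tight.
\end{itemize}
\end{theorem}

\begin{remark}
The model in (a) is linear in $\theta$ and has a known index, and $|x|^{1+\alpha}\nu_\theta(x)\to1$ as $x\to0$. Thus, even for parametric models, asymptotic equivalence to a stable density is not sufficient for efficient estimation. By Corollary \ref{cor:universal}, it is not necessary either.
\end{remark}

\section{Examples and scope}\label{sec:examples}

The first two examples satisfy Assumptions \ref{as:reg} and \ref{as:tame} with the exp-log library, provided that $b$ and $\sigma$ satisfy Assumption \ref{as:reg}. We call a process $H$ \emph{regular} if it is bounded and predictable, and $\bE(H_t-H_s)^2\le K|t-s|$.

\begin{enumerate}
\item \emph{Stable-like jumps with stochastic scale.} Let the jumps be those of $\int\chi\,dL$, where $\chi$ is regular and the L\'evy process $L$ has tails $\sum_mc_m^\pm x^{-\alpha_m}+O(x^{-r})$, with finitely many $\alpha_m\in[1,Y]$. One can take
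\[
S_t^\pm(x)=\sum_m\big(c_m^\pm(\chi_t\vee0)^{\alpha_m}+c_m^\mp((-\chi_t)\vee0)^{\alpha_m}\big)x^{-\alpha_m},
\]
and $u$ is a sum of powers with random coefficients. This is the type of model studied in \cite{BFH22,BFH24,JT14,JT16,Mies}. Here the number of terms is unknown, coefficients may vanish, and no symmetry is required.

\item \emph{Time-changed jumps.} Let $F_t=\sum_mH_t^m\nu_m$ be a finite sum, with regular $H^m\ge0$. The $\nu_m$ may be any L\'evy measures of index less than $Y$ that have exp-log densities on each side near the origin.

\item \emph{An explicit patch.} Let $u(\theta,x)=Cx^{-\alpha}t^\beta$ for $t=\log(1/x)\geq 3$. Let $\theta=(C,\alpha,\beta)$ range over a closed box on which $C>0$ and $1\le\alpha<Y$. Then $v\cdot\nabla_\theta u=(v_1/C+v_2t+v_3\log t)u$. The matrix with rows $(1,t_i,\log t_i)$, where $t_i=t-i\log2$ and $i=0,1,2$, has determinant of exact order $t^{-2}$. Hence Proposition \ref{prop:box} applies, and the whole box is a patch of level $\ua$. For this model the list can consist of that one patch, and $\wh\theta$ is an approximate minimum distance estimator.
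\end{enumerate}

Larger o-minimal structures accommodate many special functions; see \cite{Speissegger}.

The results have two limitations. First, for a large library they are existence results: we give no algorithm for listing the patches and make no claim about finite-sample performance. Second, Assumption \ref{as:tame} concerns the time average of $F_t$. It need not hold if a parameter such as $\alpha$ or $\beta$ varies continuously in time, or if a general exp-log law is given a stochastic scale. We do not treat those cases.

\appendix

\section{Proofs for main theorems}

We write $\eps$ for $\eps_n$ when no confusion can arise.

\begin{proof}[Proof of Proposition \ref{prop:stat}]
By \eqref{eq:weights}, $\wt{RV}_n-RV(h)=\sum_{j\ge1}w_j(RV(m_jh)-RV(h))$. The second bound follows from $\bE|RV(\Delta)-IV|\le K\sqrt\Delta$.

For the first bound, normalize $\|g\|_{\ell,2M+2}=1$, so that $|\kappa|\le\ell^{-2}$. Fix $\Delta=m_jh$. Since $h/\ell^2\le4h^{\delta/(1+2\delta)}$, we have
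\begin{equation}\label{eq:ratio}
\Delta/\ell^2\le Kh^{\delta/2},\qquad(\Delta/\ell^2)^M\le K\Delta.
\end{equation}
These are the only properties of $\delta$ and $M$ used below.

\medskip\noindent\textbf{Step 1.} We decompose the generator. Define
\[
\cJ_tf(y)=\sum_\pm\pm\int_0^1\big(f'(y\pm z)-f'(y)\big)S_t^\pm(z)\,dz,\qquad\cR_tf(y)=\sum_\pm\pm\int_0^\infty f'(y\pm z)R_t^\pm(z)\,dz,
\]
and $\cA_tf=\frac12\sigma_t^2f''+\cJ_tf$. By Fubini's theorem, the drift in It\^o's formula for $f(X)$ is $\wt b_tf'+\cA_tf+\cR_tf$. For $f(X-X^c)$ it is $\cJ_tf+\cR_tf$. Splitting the integrals at $z=\ell$, and using $r<1<Y<2$, we get
\begin{equation}\label{eq:ops}
\begin{gathered}
\|\cJ_tf\|_{\ell,m}\le K\ell^{-Y}\|f\|_{\ell,m+2},\qquad\|(\cJ_s-\cJ_t)f\|_{\ell,m}\le K\Gamma_{s,t}\ell^{-Y}\|f\|_{\ell,m+2},\\
\|\cR_tf\|_\infty\le K\ell^{-r}\|f\|_{\ell,1}.
\end{gathered}
\end{equation}
Put $g_{1,t}=\cA_tg-\kappa\sigma_t^2$ and $g_{k+1,t}=\cA_tg_{k,t}$. In the expansion of $\cA_t^k$, all products but one contain a factor $\cJ_t$. Therefore
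\[
g_{k,t}=(\sigma_t^2/2)^k(g-\kappa z^2)^{(2k)}+G_{k,t},
\]
where the first term vanishes on $[-\ell,\ell]$ and, for $2k+m\le2M+2$,
\begin{equation}\label{eq:G}
\|G_{k,t}\|_{\ell,m}\le K\ell^{2-Y-2k},\qquad\|G_{k,s}-G_{k,t}\|_{\ell,m}\le K\Gamma_{s,t}\ell^{2-Y-2k}.
\end{equation}
In the same range, it follows that
\begin{equation}\label{eq:flat}
\|g_{k,t}\|_{\ell,m}\le K\ell^{-2k},\qquad|g_{k,t}^{(m)}(y)|\le K\ell^{-2k-m}e(y),\qquad\text{where } e(y)=\one_{\{|y|>\ell\}}+\ell^{2-Y}.
\end{equation}

\medskip\noindent\textbf{Step 2.} We expand one summand. Fix $t=(i-1)\Delta$. For $s\in[t,t+\Delta]$, let $U_s=X_s-X_t$, $U_s^c=X_s^c-X_t^c$, and
\[
\xi_s=\big(1\wedge|U_s-U_s^c|/\ell\big)+\big(|U^c_s|/\ell\big)^M.
\]
Apply It\^o's formula and \eqref{eq:ops} to $1-\exp(-(U_s-U_s^c)^2/\ell^2)$, and apply the Burkholder-Davis-Gundy inequality and \eqref{eq:ratio} to $U^c$. This gives $\bE\xi_s^2\le K\Delta\ell^{-Y}\le K\ell^{2-Y}$. Since $\one_{\{|U_s|>\ell\}}\le K\xi_s^2$ and $\bE\Gamma_{s,t}^2\le K\ell^2$, we obtain
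\begin{equation}\label{eq:moments}
\bE\,e(U_s)\le K\ell^{2-Y},\qquad\bE\big[\Gamma_{s,t}\,e(U_s)\big]\le K\ell^{2-Y/2},\qquad\bE\,\Gamma_{s,t}\le K\ell.
\end{equation}

Let $\zeta_i=g(U_{t+\Delta})-\kappa(U^c_{t+\Delta})^2$. Comparing $g$ and $g'$ at $U_s$ and at $U_s^c$ shows that
\begin{equation}\label{eq:zeta}
|\zeta_i|\le K\xi_{t+\Delta},\qquad|g'(U_s)-2\kappa U_s^c|\le K\xi_s/\ell.
\end{equation}
The drift of $g(U_s)-\kappa(U_s^c)^2$ is $g_{1,t}(U_s)$ plus
\[
\wt b_s\big(g'(U_s)-2\kappa U_s^c\big)+\tfrac12(\sigma_s^2-\sigma_t^2)\big(g''(U_s)-2\kappa\big)+(\cJ_s-\cJ_t)g(U_s)+\cR_sg(U_s).
\]
By \eqref{eq:ops}, \eqref{eq:moments} and \eqref{eq:zeta}, these four terms have $L^1$ norms of order at most $\ell^{-Y/2}$, $\ell^{-Y/2}$, $\ell^{1-Y}$ and $\ell^{-r}$. Each is at most $\ell^{-r}$. Similarly, for $1\le k\le M$, the drift of $g_{k,t}(U_s)$ is $g_{k+1,t}(U_s)$ plus
\[
\big(\wt b_sg_{k,t}'+\tfrac12(\sigma_s^2-\sigma_t^2)g_{k,t}''+(\cJ_s-\cJ_t)g_{k,t}+\cR_sg_{k,t}\big)(U_s).
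\]
By \eqref{eq:ops}, \eqref{eq:flat} and \eqref{eq:moments}, this has $L^1$ norm at most $K\ell^{-2k-r}$. All the local martingales involved are square integrable. Taking conditional expectations and iterating, we find
\[
\bE\Big|\bE[\zeta_i\mid\mathcal F_t]-\sum_{k=1}^M\frac{\Delta^k}{k!}g_{k,t}(0)\Big|\le K\sum_{k=0}^M\Delta^{k+1}\ell^{-2k-r}+K(\Delta/\ell^2)^{M+1}\le K\Delta\ell^{-r}.
\]

\medskip\noindent\textbf{Step 3.} We sum over $i$. By \eqref{eq:zeta}, the sum of the martingale differences $\zeta_i-\bE[\zeta_i\mid\mathcal F_{(i-1)\Delta}]$ has $L^2$ norm at most $K\ell^{-Y/2}$. Since $g_{k,t}(0)=G_{k,t}(0)$, \eqref{eq:G} allows us to replace the Riemann sums by integrals over $[0,1]$, with an $L^1$ error at most $K\ell^{1-Y}$. Hence
\[
\bE\Big|V(g,\Delta)-\kappa RV(\Delta)-\sum_{k=1}^M\frac{\Delta^{k-1}}{k!}\int_0^1g_{k,t}(0)\,dt\Big|\le K\ell^{-r}.
\]
The integrals do not depend on $\Delta$. The weights $w_j$ are bounded, and by \eqref{eq:weights} they cancel the terms with $k\ge2$. Finally, $g_{1,t}(0)=\cJ_tg(0)=F_t(g)-\cR_tg(0)$ and $|\cR_tg(0)|\le K\ell^{-r}$.
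\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We may assume that all members are $O(x^{-Y})$, since this condition on $\theta$ is definable. We use induction on $d$, where $\Theta\subset\bR^d$, simultaneously for all $a$. If $d=0$, there is at most one member. By (O1), its restriction to a small interval $(0,x_0]$ is a patch of level $a$.

Let $d\ge1$. The assertion is stable under countable unions of parameter sets. By (O2) and the induction hypothesis, it holds for definable parameter sets with empty interior, so these may be discarded. Any definable set is the union of such a set and countably many open boxes. Thus, \emph{if every $\theta$ satisfies one of countably many definable conditions, we may assume that $\Theta$ is an open box on which a single one of them holds.} We call this \emph{localizing}. In particular, a definable bound that holds for each $\theta$ and small $x$, with constants depending on $\theta$, can be made uniform.

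Choose rationals $a<a'<a''<\oa$ and an integer $N$ with $N(a'-a)\ge Y$.

\medskip\noindent\textbf{Step 1.} We make $u$ smooth, with controlled derivatives. Assume that $\Theta$ is open. By (O2), the set of points near which $u$ is not $C^N$ is definable and null. By Fubini's theorem, its fiber over almost every $\theta$ is null, hence finite. The remaining $\theta$, whose fibers contain an interval, form a definable null set, which we discard. After localizing, $u$ is $C^N$ on $\Theta\times(0,x_0)$ and $|u|\le Kx^{-Y}$ there.

Let $g$ be any definable $C^1$ function on this set with $|g|\le Kx^{-Y}$. We claim that $\partial_{\theta_j}g(\theta,x)=O(x^{-Y})$ for $\theta$ outside a definable set with empty interior. Otherwise, by (O1) and after changing the sign of $g$ if necessary, $x^Y\partial_{\theta_j}g(\theta,x)\to+\infty$ on a definable set of positive measure. For some $m$, the part of this set on which $\partial_{\theta_j}g(\theta,x)\ge0$ for all $x<1/m$ has positive measure. By (O2), that part contains an open box. Integrate along a segment $[\theta,\theta']$ in this box, in the $j$th coordinate direction. Fatou's lemma gives $x^Y(g(\theta',x)-g(\theta,x))\to\infty$, a contradiction.

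Applying the claim and localizing finitely many times, we may assume that
\begin{equation}\label{eq:deriv}
|\partial_\theta^{\mathbf k}u(\theta,x)|\le Kx^{-Y},\qquad|\mathbf k|\le N,
\end{equation}
on $\Theta\times(0,x_0)$. Call $\theta$ \emph{degenerate} if $v\cdot\nabla_\theta u(\theta,x)=O(x^{-a''})$ for some unit vector $v$. This condition is definable, so we may assume that either all points of $\Theta$ are degenerate or none is.

\medskip\noindent\textbf{Step 2.} Suppose that all points are degenerate. By (O4), we can choose $v=v(\theta)$ definably. After using (O2) and localizing, $v$ is $C^1$ and
\[
|v(\theta)\cdot\nabla_\theta u(\theta,x)|\le Kx^{-a''}\quad\text{on }\Theta\times(0,x_0).
\]
Through each $\theta$ passes a nonconstant integral curve of $v$. Some coordinate is nonconstant along it, so the curve contains a point $\theta'$ with a rational coordinate. Integrating along the curve gives $u(\theta,x)-u(\theta',x)=O(x^{-a''})$. Now apply the induction hypothesis, with $a''$ in place of $a$, to the countably many sections $\Theta\cap\{\theta_j=q\}$, $q\in\mathbb Q$. The resulting patches have levels at least $a''$, so they also serve for every $\theta\in\Theta$.

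\medskip\noindent\textbf{Step 3.} Suppose that no point is degenerate. For each $\theta$, apply Lemma \ref{lem:elim}(b) to the functions $\partial_{\theta_j}u(\theta,\cdot)$. After localizing, there are $c,x_1>0$ such that
\begin{equation}\label{eq:nondeg}
\max_{0\le i<d}\big|v\cdot\nabla_\theta u(\theta,2^ix)\big|\ge c|v|x^{-a'},\qquad v\in\bR^d,\quad0<x\le x_1,
\end{equation}
for all $\theta\in\Theta$. Decrease $x_0$ slightly. By Proposition \ref{prop:box}, the restriction of $u$ to any closed box in $\Theta$ is a patch of level $a$. Countably many such boxes cover $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\bar u(x)=\bar F(g_x)$, with $g_x$ as in \eqref{eq:uhat}.

\medskip\noindent\textbf{Step 1.} We bound $D=\wh u_n-\bar u$. The functions $g_x$ and $\partial_xg_x$ vanish on $[-\ell_x,\ell_x]$. Their norms $\|\cdot\|_{\ell_x,2M+2}$ are at most $Kx^{-\delta}$ and $Kx^{-1-2\delta}$, respectively. Proposition \ref{prop:stat} with $\kappa=0$ gives $\bE|D(1)|\le K$ and $\bE|D'(x)|\le Kx^{-1-r-3\delta}$ for $x\in[\eps,1]$. Since $\ua=r+4\delta$,
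\begin{equation}\label{eq:noise}
\bE\sup_{\eps\le x\le1}x^{\ua}|D(x)|\le\bE|D(1)|+\int_\eps^1x^{\ua}\,\bE|D'(x)|\,dx\le K.
\end{equation}

\medskip\noindent\textbf{Step 2.} Fix $\omega$ for which \eqref{eq:tame} holds. Constants may now depend on $\omega$. Let $u^*=u\one_{(0,x_*]}$ and $\rho(z)=u^*(z)/z$. By (O1), $z^{1+Y}\rho(z)$ has a limit at $0$, and the limit is finite because $\bar T(x)=O(x^{-Y})$. By induction on $k$, the limit of $z^{1+Y+k}\rho^{(k)}(z)$ is also finite, since otherwise integration would contradict the bound on $\rho^{(k-1)}$. Thus $\rho^{(M)}(z)=O(z^{-1-Y-M})$.

Using \eqref{eq:tame}, integration by parts and the vanishing moments of $\psi$, we get, as $x\to0$,
\[
\bar u(x)=\int_0^\infty g_x'(z)\bar T(z)\,dz=x\int\psi(y)\rho(x+\ell_xy)\,dy+O(x^{-r-\delta})=u^*(x)+O(x^{M\delta-Y})+O(x^{-r-\delta}).
\]
Both $\bar u$ and $u^*$ are bounded on compact subsets of $(0,1]$, and $M\delta\ge2$. Hence
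\begin{equation}\label{eq:smoothing}
\sup_{0<x\le1}x^{\ua}|\bar u(x)-u^*(x)|<\infty.
\end{equation}
In the same way,
\begin{equation}\label{eq:bias}
\bar F(f_\eps)=\int_0^\eps f_\eps'(z)\bar T(z)\,dz=\int_0^\eps f_\eps(z)u^*(z)\,\frac{dz}z+O(\eps^{2-r}).
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $Z_n$ be the supremum in \eqref{eq:noise}, let $\wh B_n$ be the integral in \eqref{eq:estimator}, and fix $B>0$. By \eqref{eq:smoothing}, there is an integer $A=A(\omega,B)$ such that $Z_n\le B$ implies $|\wh u_n-u^*|\le Ax^{-\ua}$ on $[\eps,1]$. For all large $n$ with $Z_n\le B$, Proposition \ref{prop:select} and \eqref{eq:bias} then give
\[
|\wh B_n-\bar F(f_\eps)|\le K\eps^{-\oa}\int_0^\eps z(\eps/z)^p\,dz+K\eps^{2-r}\le K\eps^{2-\oa},
\]
because $p<2$. By \eqref{eq:small}, $\one_{\{Z_n\le B\}}\sqrt n\,|\wh B_n-\bar F(f_\eps)|\to0$ almost surely. Since $B$ is arbitrary and $Z_n$ is tight, $\wh B_n-\bar F(f_\eps)=o_P(n^{-1/2})$.

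Finally, apply Proposition \ref{prop:stat} to $f_\eps$, with $\ell=\eps/2$, $\kappa=1$ and $\|f_\eps\|_{\ell,2M+2}\le K\eps^2$. This gives
\[
\wh N_n(f_\eps)=RV(h)+\bar F(f_\eps)+O_P\big(\eps^{2-r}+(n\log n)^{-1/2}\big).
\]
This proves \eqref{eq:oracle}, and \eqref{eq:clt} follows from \eqref{eq:RVclt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
Let $\alpha$ be the maximum of $1$ and the index of $F$. Assumptions \ref{as:reg} and \ref{as:tame} hold with the exp-log library for every rational $Y\in(\alpha,2)$ and $r=Y/2$. For $j\ge2$, let $\wh C_n^{j}$ be the estimator built for $Y=2-1/j$ and $r=Y/2$. It satisfies \eqref{eq:oracle} whenever $2-1/j>\alpha$, with the same $RV(h)$ for all such $j$.

By (O1), $x^au(x)$ has a limit at $0$ for every rational $a$. Hence $\bar T(x)\vee x^{-1}=x^{-\alpha+o(1)}$. Take $\ell=h^{1/4}$ and $g(z)=1-\varphi(z/(2\ell))$, so that $\bar T(2\ell)\le\bar F(g)\le\bar T(\ell)$. Compute $\wh N_n(g)$ with the tuning for $j=2$. Since \eqref{eq:ratio} holds, the proof of Proposition \ref{prop:stat} gives $\wh N_n(g)=\bar F(g)+o_P(\ell^{-1})$. Therefore
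\[
\wh\alpha_n=\frac{\log(\wh N_n(g)\vee\ell^{-1})}{\log(1/\ell)}\overset{\bP}{\longrightarrow}\alpha.
\]
Let $j_n$ be the least $j\ge2$ with $\wh\alpha_n\le2-2/j$, and let $j_n=2$ if there is none. With probability tending to one, $j_n$ belongs to a fixed finite set of integers $j$ with $2-1/j>\alpha$. Thus $\wh C_n^{j_n}$ satisfies \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Let $\Theta_m$ be the set of $\theta$ such that $|u(\theta,x)|\le mx^{-Y}$ on $(0,1]$, and $u(\theta,x)/x$ is $C^M$ on $(0,1/m)$ with $M$th derivative bounded there by $mx^{-1-Y-M}$. As in Step 2 of the proof of Theorem \ref{thm:main}, these sets cover $\Theta$. Let $\Theta_{A,k_0,m}$ be the set of $\theta$ for which $u^*=u(\theta,\cdot)$ satisfies (i) and (ii) of Proposition \ref{prop:select}. For each integer $A$, these sets also cover $\Theta$.

All these sets are definable, because each involves only finitely many patches. By (O2), almost every $\theta$ lies in the interior of each of them that contains it. Fix such a $\theta$. For large $n$, the $\theta_n$ lie in a single $\Theta_m$, so the constants in \eqref{eq:smoothing} and \eqref{eq:bias} are uniform in $n$. Given $B$, we can therefore choose $A$ independently of $n$. For large $n$, the $\theta_n$ also lie in a single $\Theta_{A,k_0,m}$. The constants in Proposition \ref{prop:stat} and \eqref{eq:noise} depend on the process only through the constant in Assumption \ref{as:reg}. Step 3 of the proof of Theorem \ref{thm:main} now applies with uniform constants.
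\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
We apply Lemma \ref{lem:twopoint} and use its notation.

(a) Let $t_k=\exp(e^{k\pi})$, fix a small $\eta>0$, and set
\[
n=n_k=\Big\lfloor\exp\big(\tfrac23(4-\alpha)(1-2\eta)t_k\big)\Big\rfloor,\qquad\rho_n=e^{-(1-\eta)t_k},\qquad\tau_n=e^{-2\sqrt{t_k}}.
\]
Since $\alpha>1$, we have $\rho_n\le n^{-1/2}$. For $\sqrt{t_k}\le t\le(1-\eta)t_k$, the number $k\pi-\log\log t$ lies in $[\eta/\log t_k,\log2]$. On this range, $\sin^2(\log\log t)\ge c/\log^2t$, and so $q(t)^2e^{\alpha t}\le t^{-2}$ for large $k$. It follows that
\[
I_n=2\int_3^{(1-\eta)t_k}q(t)^2e^{\alpha t}\,dt\le Ke^{2\sqrt{t_k}},
\]
and $\tau_n^2I_n\to0$. Also $n^3m_{4,n}^2\le Kn^3\rho_n^{2(4-\alpha)}\to0$.

On $[t_k,t_k+1]$ we have $q\ge c/t_k$. Therefore
\[
d_n\ge c\,\tau_nt_k^{-1}e^{-(2-\alpha)t_k}=n^{-\gamma_\alpha/(1-2\eta)+o(1)}.
\]
For small $\eta$, we get $n^\gamma d_n\to\infty$ along $n_k$. Tightness of $n^\gamma(\wh\sigma_n^2-\sigma^2)$ then implies $(\wh\sigma_n^2-\sigma^2)/d_n\to0$ in probability along $n_k$. By Lemma \ref{lem:twopoint}, this can happen only on a null set.

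(b) Let $L=\log n$, $\rho_n=n^{-1/2}$ and $\tau_n=n^{-1/2}L^{5/8}$. Then $I_n\le KnL^{-3/2}$, $m_{4,n}\le Kn^{-1}L^{-3/2}$ and $m_{2,n}\ge cL^{-1/2}$. The conditions of Lemma \ref{lem:twopoint} hold, and $\sqrt n\,d_n\ge cL^{1/8}\to\infty$. We conclude as in (a).
\end{proof}

\section{Key auxiliary results}

The first result supplies the patches in Theorem \ref{thm:cover}.

\begin{proposition}\label{prop:box}
Let $0<a<a'<1$ be rational, and let $N(a'-a)\ge Y$. Let $Q\subset\bR^d$ be a closed bounded box, and let $u$ be definable and $C^N$ on a neighborhood of $Q\times(0,x_0]$, where $x_0\le 1$. Suppose that \eqref{eq:deriv} holds on $Q\times(0,x_0]$ and that \eqref{eq:nondeg} holds for all $\theta\in Q$. Then the restriction of $u$ to $Q\times(0,x_0]$ is a patch of level $a$.
\end{proposition}

\begin{proof}
Fix $\theta\in Q$ and $A>0$. Let $V_\eps$ be the set of $\theta'\in Q$ that satisfy \eqref{eq:close}. These sets are compact, contain $\theta$, and shrink as $\eps$ decreases. The function
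\[
E(\theta',\eps)=\sup_{0<x\le\eps}(x/\eps)^p|u(\theta',x)-u(\theta,x)|
\]
is definable and at most $K\eps^{-Y}$. We must show that $\sup_{V_\eps}E(\cdot,\eps)=O(\eps^{-a})$. By (O4), there is a definable curve $\vartheta$ with
\[
\vartheta(\eps)\in V_\eps,\qquad E(\vartheta(\eps),\eps)\ge\sup_{V_\eps}E(\cdot,\eps)-1.
\]
By (O1), $\vartheta$ is $C^1$ near $0$ and has a limit $\theta^*\in Q$ at $0$. This limit belongs to every $V_\eps$, so
\begin{equation}\label{eq:star}
|u(\theta^*,x)-u(\theta,x)|\le Ax^{-a},\qquad0<x\le x_0.
\end{equation}

\medskip\noindent\textbf{Step 1.} We show that $\vartheta$ converges at a polynomial rate. Let $\eps$ be small, and let $x=2^i\eps$ with $0\le i<d$. For $s\le\eps$ we have $\vartheta(s)\in V_s\subset V_\eps$. Hence the function $s\mapsto u(\vartheta(s),x)$ stays within $A\eps^{-a}$ of $u(\theta,x)$ on $(0,\eps]$. By (O3), the zero set of its derivative has a number of components that is bounded independently of $x$ and $\eps$. The function thus has a bounded number of monotone pieces, and its total variation on $(0,\eps]$ is at most $K\eps^{-a}$. Summing over $i$ and using \eqref{eq:nondeg},
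\[
c\,\eps^{-a'}\int_0^\eps|\vartheta'(s)|\,ds\le\sum_{i=0}^{d-1}\int_0^\eps\big|\vartheta'(s)\cdot\nabla_\theta u(\vartheta(s),2^i\eps)\big|\,ds\le K\eps^{-a}.
\]
Therefore $|\vartheta(\eps)-\theta^*|\le K\eps^{a'-a}$.

\medskip\noindent\textbf{Step 2.} We reduce to a linear problem. By Taylor's formula, \eqref{eq:deriv} and the choice of $N$,
\[
u(\vartheta(\eps),x)-u(\theta^*,x)=P_\eps(x)+R_\eps(x),\qquad|R_\eps(x)|\le K(\eps/x)^Y.
\]
Here $P_\eps$ is a linear combination of the functions $\partial_\theta^{\mathbf k}u(\theta^*,\cdot)$, $|\mathbf k|<N$. These functions are definable, are $O(x^{-Y})$, and do not depend on $\eps$. Let $D$ be their number.

Since $\vartheta(\eps)$ and $\theta^*$ lie in $V_\eps$, we have $|P_\eps|\le K\eps^{-a}$ on $[\eps,2^D\eps]$. Lemma \ref{lem:elim}(a) gives $|P_\eps(x)|\le K\eps^{-a}(\eps/x)^p$ for $x\le\eps$. As $a<Y<p$, the same bound holds for $R_\eps$ and for the difference in \eqref{eq:star}. Hence $E(\vartheta(\eps),\eps)\le K\eps^{-a}$.
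\end{proof}

The second result shows that the selection rule works even when it chooses a patch from a model other than the true one.

\begin{proposition}\label{prop:select}
Let $u^*:(0,1]\to\bR$ agree near $0$ with a member of the library, and suppose that $\sup_xx^Y|u^*(x)|<\infty$. For an integer $A\ge1$, put
\[
W_k(\eps)=\big\{\theta\in Q_k:\ |u_k(\theta,x)-u^*(x)|\le(k+A)x^{-a_k}\text{ for all }x\in[\eps,x_k]\big\}.
\]
There are integers $k_0$ and $m$, with $1/m\le\min_{k\le k_0}x_k$, such that:
\begin{itemize}
\item[(i)] some $\theta\in Q_{k_0}$ satisfies $|u_{k_0}(\theta,x)-u^*(x)|\le(k_0-A)x^{-a_{k_0}}$ on $(0,x_{k_0}]$;
\item[(ii)] $|u_k(\theta,x)-u^*(x)|\le m\eps^{-\oa}(\eps/x)^p$ whenever $k\le k_0$, $0<x\le\eps\le1/m$ and $\theta\in W_k(\eps)$.
\end{itemize}
For any such $k_0$ and $m$, if $\eps_n\le1/m$ and $|\wh u_n-u^*|\le Ax^{-\ua}$ on $[\eps_n,1]$, then
\[
|\wt u_n(x)-u^*(x)|\le m\eps_n^{-\oa}(\eps_n/x)^p,\qquad0<x\le\eps_n.
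\]
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{thm:cover}, because each patch occurs infinitely often in the list.

For (ii), fix $k\le k_0$. The sets $W_k(\eps)$ are compact and shrink as $\eps$ decreases. If their intersection is empty, they are empty for small $\eps$, and there is nothing to prove. Otherwise, let $\theta_k$ be a point of the intersection. Then $|u_k(\theta_k,x)-u^*(x)|\le(k+A)x^{-a_k}$ on $(0,x_k]$. Every point of $W_k(\eps)$ satisfies \eqref{eq:close} relative to $\theta_k$, with the constant $2(k+A)$. Definition \ref{def:patch} gives the required bound for this $k$ and all large $m$. There are only finitely many $k\le k_0$, so (ii) follows.

For the last assertion, recall that $a_k\ge\ua$. The parameter in (i) fits in the sense of \eqref{eq:fit}, so $\wh k\le k_0$. Moreover $\wh\theta\in W_{\wh k}(\eps_n)$, and (ii) applies.
\end{proof}

\section{Technical lemmas}

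Part (a) of the next lemma enters Proposition \ref{prop:box}, and part (b) enters Theorem \ref{thm:cover}.

\begin{lemma}\label{lem:elim}
Let $g_1,\dots,g_D$ be definable functions on an interval $(0,x_0]$, each $O(x^{-Y})$ as $x\to0$. For $v\in\bR^D$, write $g_v=\sum_lv_lg_l$.
\begin{itemize}
\item[(a)] There are $K,\eps_0>0$ such that, for all $v$ and $0<x\le\eps\le\eps_0$,
\[
|g_v(x)|\le K(\eps/x)^p\sup_{[\eps,2^D\eps]}|g_v|.
\]
\item[(b)] Let $0<a'<a''$ be rational. Suppose that no $g_v$ with $v\ne0$ is $O(x^{-a''})$. Then there are $c,x_1>0$ such that, for all $v$ and $0<x\le x_1$,
\[
\max_{0\le i<D}|g_v(2^ix)|\ge c|v|x^{-a'}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $g_1$ does not vanish identically near $0$. By (O1), the ratio $\lambda(x)=g_1(x)/g_1(2x)$ is defined and positive near $0$, and it has a limit $\lambda_0$. Since $g_1=O(x^{-Y})$, we have $\lambda_0\le2^Y$. The operator
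\[
\Lambda g(x)=g(x)-\lambda(x)g(2x)
\]
annihilates $g_1$. It maps $g_2,\dots,g_D$ to definable functions that are $O(x^{-Y})$. We prove both parts by induction on $D$.

(a) The case $D=0$ is trivial, and $g_1$ can be dropped if it vanishes near $0$. Otherwise, fix $p'\in(Y,p)$ and take $\eps_0$ so small that $\lambda\le2^{p'}$ on $(0,2^D\eps_0]$. Let $S$ be the supremum in the statement. Then $|\Lambda g_v|\le5S$ on $[\eps,2^{D-1}\eps]$. By the induction hypothesis, $|\Lambda g_v(y)|\le KS(\eps/y)^p$ for $y\le\eps$. Given $x\le\eps$, choose $j\ge1$ with $2^jx\in(\eps,2\eps]$. Iterating the identity $g_v(x)=\lambda(x)g_v(2x)+\Lambda g_v(x)$ gives
\[
|g_v(x)|\le2^{p'j}S+KS\sum_{i=0}^{j-1}2^{p'i}\Big(\frac\eps{2^ix}\Big)^p\le KS(\eps/x)^p.
\]

(b) By (O1), we can reorder the functions so that $|g_l|\le|g_1|$ near $0$ for all $l$. By (O1) and the hypothesis, $x^{a''}|g_1(x)|\to\infty$. This settles the case $D=1$ and shows that $\lambda_0\ge2^{a''}$.

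Let $D\ge2$, and fix a rational $b\in(a',a'')$. We claim that no nontrivial combination $g$ of $g_2,\dots,g_D$ has $\Lambda g=O(x^{-b})$. Suppose that one does, and put $y_k=2^{-k}$. Then
\[
\frac{g(y_k)}{g_1(y_k)}-\frac{g(y_{k-1})}{g_1(y_{k-1})}=\frac{\Lambda g(y_k)}{g_1(y_k)}=O\Big(\frac{y_k^{-b}}{|g_1(y_k)|}\Big).
\]
The ratio of consecutive bounds tends to $2^b/\lambda_0<1$. Hence $g(y_k)/g_1(y_k)$ has a finite limit $L$, and $(g-Lg_1)(y_k)=O(y_k^{-b})$. By (O1), $g-Lg_1=O(x^{-b})$. This contradicts the hypothesis and proves the claim.

The induction hypothesis therefore applies to $\Lambda g_2,\dots,\Lambda g_D$, with $b$ in place of $a''$. Let $S$ be the maximum in the statement, and let $\wt v=(v_2,\dots,v_D)$. For small $x$,
\[
|\wt v|\le Kx^{a'}\max_{0\le i<D-1}|\Lambda g_v(2^ix)|\le Kx^{a'}S,\qquad|v_1|\le\frac S{|g_1(x)|}+K|\wt v|\le Kx^{a'}S.\qedhere
\]
\end{proof}

The last lemma gives the lower bounds in Theorem \ref{thm:negative}.

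\begin{lemma}\label{lem:twopoint}
Let $\nu$ and $\varpi$ be symmetric L\'evy densities supported in $[-1,1]$, with $\varpi\le\nu$. Consider $n$ increments of the symmetric L\'evy process with Gaussian variance $\sigma^2\in[1,2]$ and L\'evy density $\nu+\theta\varpi$, $\theta\in[0,1]$. Given $0<\rho_n\le n^{-1/2}$ and $0<\tau_n\to0$, put
\[
I_n=\int_{|x|>\rho_n}\frac{\varpi^2}\nu\,dx,\qquad m_{j,n}=\int_{|x|\le\rho_n}x^j\varpi(x)\,dx,\qquad d_n=\tau_nm_{2,n}.
\]
Suppose that, along a subsequence, $d_n>0$, $\tau_n^2I_n\to0$ and $n^3\tau_n^2m_{4,n}^2\to0$. Then, for any estimators $\wh\sigma_n^2$, the set of $(\sigma^2,\theta)$ at which $(\wh\sigma_n^2-\sigma^2)/d_n\to0$ in probability along that subsequence is Lebesgue-null.
\end{lemma}

\begin{proof}
We first compare two parameter values $(\sigma^2,\theta)$ and $(\sigma^2-d_n,\theta+\tau_n)$ in $[1,2]\times[0,1]$. Write $\varpi=\varpi_1+\varpi_2$, where $\varpi_2=\varpi\one_{\{|x|\le\rho_n\}}$.

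The squared Hellinger distance between the laws of two Poisson random measures is at most that between their intensities. By symmetry, the jump part of the process is the same function of its jump measure under all the laws considered. Adding $\tau_n\varpi_1$ to the L\'evy density therefore moves the law of the data by at most $\tau_n^2I_n$ in squared Hellinger distance.

Next, for $s\in[0,1]$, let $p_s$ be the density of one increment when the Gaussian variance is $\sigma^2-sd_n$ and the L\'evy density is $\nu+\theta\varpi+\tau_n\varpi_1+s\tau_n\varpi_2$. Then $p_s=\phi*\mu_s$, where $\phi$ is the $\mathcal N(0,h)$ density and $\mu_s$ is a probability measure. Differentiating the characteristic function gives $\partial_sp_s=H*\mu_s$, where
\[
H(y)=h\tau_n\int\Big(\phi(y+z)-\phi(y)-z\phi'(y)-\frac{z^2}2\phi''(y)\Big)\varpi_2(z)\,dz.
\]
Since $\varpi_2$ is symmetric and supported in $[-\sqrt h,\sqrt h]$, we have $|H(y)|\le h\tau_nm_{4,n}\sup_{|z|\le\sqrt h}|\phi^{(4)}(y+z)|$. By the Cauchy-Schwarz inequality,
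\[
\int\frac{(\partial_sp_s)^2}{p_s}\le\int\frac{H^2}\phi\le K\tau_n^2m_{4,n}^2h^{-2}.
\]
Integrating in $s$, the same bound holds for $\int(\sqrt{p_1}-\sqrt{p_0})^2$. For $n$ independent increments, the squared Hellinger distance is thus at most $Kn^3\tau_n^2m_{4,n}^2$. Hence the total variation distance between the laws of the data at the two parameter values tends to $0$ along the subsequence, uniformly in $(\sigma^2,\theta)$.

The set in the statement is measurable, since the density of the data is jointly continuous in the data and the parameters. Suppose that it has positive measure. By Egorov's theorem, $\bP_{\sigma^2,\theta}(|\wh\sigma_n^2-\sigma^2|\ge d_n/2)\to0$ uniformly on a set $E$ of positive measure. By Steinhaus's theorem, $E-E$ contains a neighborhood of the origin. For large $n$, the set $E$ therefore contains two points that differ by $(-d_n,\tau_n)$. The estimator distinguishes them with error probabilities tending to $0$, which contradicts the total variation bound.
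\end{proof}

\end{document}
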